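# A short proof of López's stability theorem for polyhedral complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multivalued complementarity problem; Polyhedral multifunction; Homogeneous mapping; Copositive mapping; Upper Lipschitz stability

**Abstract.** We give a short proof of López's stability theorem for complementarity problems with homogeneous polyhedral multifunctions having nonempty compact convex values and a nondecreasing scaling function. If the homogeneous problem has only the zero solution, then the solution sets are locally bounded and upper Lipschitz with respect to the constant vector and the leading mapping. For copositive data and copositive perturbations, a weaker condition gives the same conclusions together with solvability. Boundedness comes from the distance between a compact set and a closed set, existence from one fixed point, and the Lipschitz estimate from deleting vertices in a convex combination. Only Kakutani's theorem and basic facts about polyhedral sets are quoted.

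## 1. Introduction

Let $\Phi,\Psi:\mathbb R^n_+\rightrightarrows\mathbb R^n$ be multifunctions and let $q\in\mathbb R^n$. The multivalued complementarity problem with these data is to

$$
\text{find } x\ge0,\ y\in\Phi(x),\ r\in\Psi(x):\quad y+r+q\ge0,\quad \langle y+r+q,x\rangle=0. \tag{MCP}
$$

We write $\operatorname{SOL}(q,\Phi,\Psi)$ for the set of all such $x$.

**Example 1.** The choice $\Phi(x)=\{Mx\}$, $\Psi\equiv0$ gives the linear complementarity problem. If $M$ is symmetric and $\Psi$ is instead the subdifferential of the support function $\sigma_A$ of a polytope $A\ni0$, then (MCP) describes the stationary points of $\frac12\langle Mx,x\rangle+\langle q,x\rangle+\sigma_A(x)$ on $\mathbb R^n_+$.

The main result of López [1] extends the stability theory of the linear problem to homogeneous polyhedral data. It has two forms: Theorem 29 of [1] assumes that the homogeneous problem has only the zero solution, and Theorem 30 treats copositive data under a weaker condition. We prove both, with unchanged hypotheses and conclusions, as Theorem 10. Their closest predecessors are Theorem 7.5.1 of Cottle, Pang and Stone [2] for linear mappings and Theorem 5.3 of [3] for single-valued mappings. The underlying existence theory is developed in [4,5]. More recently, Camacho [6] expressed upper Lipschitz moduli through calmness moduli. His general formula assumes local compactness and does not assert that the moduli are finite.

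The only earlier proof of the multivalued theorem known to us is the one in [1]. It has three ingredients, and we replace each of them.

- **Boundedness** is derived in [1] from graphical convergence, a Basic Lemma on unbounded sequences of approximate solutions, and horizon limits (Proposition 6, Lemma 8, Theorem 10, Corollaries 11 and 22 there). Here one triangle inequality serves both forms of the theorem.
- **Existence** is derived in [1] from variational inequalities on expanding domains, the basic theorem of complementarity, the closedness of the set of solvable vectors $q$, and a separate proof that the hypothesis survives perturbation (Theorem 14, Proposition 19 and Corollary 20 there). Here one fixed point is already a solution.
- **The Lipschitz estimate** is derived in [1] from Robinson's theorem on polyhedral multifunctions [7]. Here it is proved directly from the vertices of a polytope, without Robinson's theorem, Hoffman's error bound, or an enumeration of complementary index sets.

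Section 2 fixes the setting, and Sections 3–5 carry out these three steps. The ideas borrowed from earlier work are credited where they appear.

We use the following notation. The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $z^+$ is the componentwise positive part of $z$. For a fixed vector $d>0$ we put $\|x\|_d=\sum_i d_i|x_i|$ and $\Delta_d=\{x\ge0:\|x\|_d=1\}$. The closed set of complementary pairs is

$$
\mathcal K=\{(x,w)\in\mathbb R^n_+\times\mathbb R^n_+:\langle x,w\rangle=0\}.
$$

## 2. Polyhedral multifunctions and homogeneity

A polyhedral set is a finite intersection of closed half-spaces, and a polytope is a bounded polyhedral set. We use three textbook facts [8, Sections 8, 18 and 19]: a polytope is the convex hull of its finitely many vertices; an unbounded polyhedral set contains a half-line; an affine image of a polyhedral set is polyhedral.

Fix a function $c:(0,\infty)\to[0,\infty)$ with $c(t)\to\infty$ as $t\to\infty$.

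**Definition 2.** Let $\mathcal P$ be the class of multifunctions $\mathbb R^n_+\rightrightarrows\mathbb R^n$ that have nonempty compact convex values and whose graph is a finite union of polyhedral sets.

(a) $\mathcal P_c$ consists of all $\Phi\in\mathcal P$ with $\Phi(0)=\{0\}$ and $\Phi(tv)=c(t)\Phi(v)$ for $v\in\Delta_d$, $t>0$.

(b) $\mathcal P_0$ consists of all $\Psi\in\mathcal P$ with $0\in\Psi(0)$ and $\Psi(tv)=\Psi(v)$ for $v\in\Delta_d$, $t>0$.

(c) A multifunction is *copositive* if $\langle x,y\rangle\ge0$ at every point $(x,y)$ of its graph.

The distance between $\Phi,\Phi^0\in\mathcal P_c$ is

$$
\rho(\Phi,\Phi^0)=\sup_{v\in\Delta_d}H\bigl(\Phi(v),\Phi^0(v)\bigr),
$$

where $H$ is the Euclidean Pompeiu–Hausdorff distance. Computing $H$ with $\|\cdot\|_d$, as in [1], changes only the constants below. The hypotheses are expressed through the cone

$$
W(q,\Phi)=\{v:\ (v,u)\in\mathcal K\text{ for some }u\in\Phi(v),\ \langle q,v\rangle\le0\}.
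$$

In particular, $W(0,\Phi)=\operatorname{SOL}(0,\Phi,0)$.

**Lemma 3.** *Let $\Phi,\Psi\in\mathcal P$ and $q\in\mathbb R^n$, and let $D\subset\mathbb R^n_+$ be a polytope. The graphs of $\Phi$, $\Psi$ and $\Phi+\Psi+q$ over $D$ are finite unions of polytopes, and hence are compact.*

**Proof.** Intersect each polyhedral piece of the graph of $\Phi$ with $D\times\mathbb R^n$. Along a half-line in such an intersection, $x$ would be constant because $D$ is bounded. This is impossible because $\Phi(x)$ is bounded. So these intersections are polytopes $A_i$, and likewise $\Psi$ gives polytopes $B_j$. The third graph is the union of the images of the polytopes $\{(x,y,r):(x,y)\in A_i,\ (x,r)\in B_j\}$ under $(x,y,r)\mapsto(x,y+r+q)$. $\square$

## 3. A priori bounds

As in [1–5], we normalize $x$ to unit length. The usual limiting argument is replaced by the following inequality.

**Lemma 4.** *Let $\Phi^0\in\mathcal P_c$ and $W(p^0,\Phi^0)=\{0\}$. There is $\varepsilon>0$ with the following property. If $\Phi\in\mathcal P_c$ and $\|p-p^0\|+\rho(\Phi,\Phi^0)\le\varepsilon$, then*

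$$
\varepsilon\,c(\|x\|_d)\le\|w-y\|
$$

*whenever $(x,w)\in\mathcal K$, $x\ne0$, $\langle p,x\rangle\le0$ and $y\in\Phi(x)$.*

**Proof.** By hypothesis, the sets

$$
G=\{(v,u,p^0):v\in\Delta_d,\ u\in\Phi^0(v)\},\qquad
Z=\{(v,u,p):(v,u)\in\mathcal K,\ \langle p,v\rangle\le0\}
$$

are disjoint. The first is compact by Lemma 3 and the second is closed, so their distance is a positive number $2\varepsilon$.

Write $x=tv$ with $v\in\Delta_d$. We may assume $c(t)>0$. Since $y/c(t)\in\Phi(v)$, some $u\in\Phi^0(v)$ lies within $\rho(\Phi,\Phi^0)$ of $y/c(t)$. Now $(v,u,p^0)\in G$ and $(v,w/c(t),p)\in Z$, so

$$
2\varepsilon\le\Bigl\|\frac{w}{c(t)}-u\Bigr\|+\|p-p^0\|\le\frac{\|w-y\|}{c(t)}+\varepsilon.\qquad\square
$$

From now on we fix $q^0\in\mathbb R^n$, $\Phi^0\in\mathcal P_c$ and $\Psi^0\in\mathcal P_0$, and put

$$
\delta(q,\Phi)=\|q-q^0\|+\rho(\Phi,\Phi^0).
$$

We work in one of two cases, each with its own *admissible* perturbations $(q,\Phi)\in\mathbb R^n\times\mathcal P_c$.

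- **Case (R):** $\operatorname{SOL}(0,\Phi^0,0)=\{0\}$. Every pair $(q,\Phi)$ is admissible.
- **Case (C):** $\Phi^0$ and $\Psi^0$ are copositive and $W(q^0,\Phi^0)=\{0\}$. The pair $(q,\Phi)$ is admissible when $\Phi$ is copositive.

With $\tau=0$, the next result bounds the perturbed solutions. The extra term $\tau x$ will give existence.

**Proposition 5.** *In either case there are $\varepsilon,\eta>0$ with the following property. Let $(q,\Phi)$ be admissible with $\delta(q,\Phi)\le\varepsilon$. Let $\tau=0$ in case (R), and let $\tau\ge0$ in case (C). Then*

$$
(x,w)\in\mathcal K,\quad w\in\Phi(x)+\Psi^0(x)+q+\tau x\quad\Longrightarrow\quad\|x\|_d<\eta.
$$

**Proof.** Put $(p,p^0)=(0,0)$ in case (R) and $(p,p^0)=(q,q^0)$ in case (C), and take $\varepsilon$ from Lemma 4. By Lemma 3, the number

$$
\beta=\max\{\|r\|:r\in\Psi^0(\Delta_d)\}+2(\|q^0\|+\varepsilon)
$$

is finite. Choose $\eta>0$ such that $\varepsilon c(t)>\beta$ for all $t\ge\eta$.

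Let $(x,w)\in\mathcal K$ with $x\ne0$ and $w=y+r+q+\tau x$, where $y\in\Phi(x)$ and $r\in\Psi^0(x)\subseteq\Psi^0(\Delta_d)$. In case (C), copositivity gives

$$
0=\langle w,x\rangle\ge\langle q,x\rangle+\tau\|x\|^2,
$$

so $\langle q,x\rangle\le0$ and $\|\tau x\|\le\|q\|$. Thus in both cases $\langle p,x\rangle\le0$ and $\|w-y\|\le\|r\|+2\|q\|\le\beta$. Lemma 4 yields $\varepsilon c(\|x\|_d)\le\beta$, and therefore $\|x\|_d<\eta$. $\square$

## 4. Existence for copositive mappings

Kakutani's theorem [9] states that a multifunction from a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point if its graph is closed and its values are nonempty and convex. We apply it to a truncated form of the normal-map equation [10]. The term $\tau x$ produced by the truncation is familiar from the theory of exceptional families [11,12].

**Proposition 6.** *In case (C), let $\varepsilon$ be as in Proposition 5. Then $\operatorname{SOL}(q,\Phi,\Psi^0)\ne\emptyset$ for every admissible $(q,\Phi)$ with $\delta(q,\Phi)\le\varepsilon$.*

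**Proof.** Take $\eta$ from Proposition 5, and put $F=\Phi+\Psi^0+q$ and $D=\{x\ge0:\|x\|_d\le\eta\}$. Define

$$
\tau(z)=\max\Bigl\{0,\frac{\|z^+\|_d}{\eta}-1\Bigr\},\qquad \pi(z)=\frac{z^+}{1+\tau(z)}.
$$

The map $\pi:\mathbb R^n\to D$ is continuous, and $\|\pi(z)\|_d=\eta$ whenever $\tau(z)>0$.

The multifunction $z\mapsto\pi(z)-F(\pi(z))$ has nonempty convex values. By Lemma 3, its graph is closed and its range lies in a closed ball. Kakutani's theorem on that ball gives $z=x-f$ with $x=\pi(z)$ and $f\in F(x)$. The vector

$$
w:=f+\tau(z)x=(1+\tau(z))x-z=z^+-z
$$

is nonnegative and orthogonal to $z^+$, so $(x,w)\in\mathcal K$. Proposition 5 gives $\|x\|_d<\eta$. Hence $\tau(z)=0$, so $w=f$ and $x$ is a solution. $\square$

The rest of this section is not needed for the stability theorem. We first recover the existence theorem [1, Theorem 14], which goes back to [5].

**Corollary 7.** *Let $\Phi\in\mathcal P_c$ and $\Psi\in\mathcal P_0$ be copositive.*

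*(a) If $W(q,\Phi)=\{0\}$, then $\operatorname{SOL}(q,\Phi,\Psi)$ is nonempty and compact.*

*(b) If $\langle q,v\rangle=0$ for all $v\in W(q,\Phi)$, then $\operatorname{SOL}(q,\Phi,\Psi)$ is nonempty.*

**Proof.** (a): Apply Propositions 5 and 6 with $(q^0,\Phi^0,\Psi^0)=(q,\Phi,\Psi)$. The solution set is nonempty, and it is the projection of the intersection of $\mathcal K$ with the compact graph of $F$ over $D$.

(b): Let $s>0$ and $v\in W(q+sd,\Phi)$. Then $\langle q,v\rangle\le-s\|v\|_d$, so $v\in W(q,\Phi)$ and the hypothesis forces $v=0$. By (a), the problem is solvable for every vector $q+sd$ with $s>0$. The set of all vectors for which it is solvable is

$$
\{w-y-r:\ (x,w)\in\mathcal K,\ y\in\Phi(x),\ r\in\Psi(x)\}.
$$

Since $\mathcal K$ and both graphs are finite unions of polyhedral sets, so is this set. It is therefore closed and contains $q$. $\square$

**Remark 8.** Any proof of Proposition 6 also proves Brouwer's theorem, which explains the use of a fixed-point theorem. Take $d=(1,\dots,1)$, $c(t)=t$ and a continuous piecewise affine map $g:\Delta_d\to\Delta_d$. Put $\Phi(tv)=\{t(v-g(v)+2d)\}$ for $t\ge0$ and $v\in\Delta_d$. Then $\Phi\in\mathcal P_c$ is copositive and $W(-d,\Phi)=\{0\}$. A solution $x=tv$ for the data $(-d,\Phi,0)$ has $t>0$, and its complementary vector $w$ satisfies

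$$
0\le\langle w,g(v)-v\rangle=-t\|g(v)-v\|^2.
$$

So $g(v)=v$. General continuous maps follow by uniform approximation.

## 5. Stability

The next lemma says that a point of a bounded polyhedral graph that is nearly complementary lies close to one that is exactly complementary. Its statement also follows from Robinson's theorem [7]. Our direct proof adapts a folklore vertex argument for the weak sharpness of linear programs (see [13] for that property). The argument works for the nonconvex set $\mathcal K$ because deleting terms from a sum of nonnegative pairs preserves complementarity.

**Lemma 9.** *Let $\Gamma\subset\mathbb R^n_+\times\mathbb R^n$ be a finite union of polytopes. There are $\gamma,L>0$ with the following property. If $(x,f)\in\Gamma$, $(x,w)\in\mathcal K$ and $\|w-f\|<\gamma$, then some $(x',f')\in\Gamma\cap\mathcal K$ satisfies*

$$
\|x-x'\|\le L\|w-f\|.
$$

**Proof.** It suffices to treat a single polytope $\Gamma$, and then take the least $\gamma$ and the largest $L$ over the pieces. Consider the polytope

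$$
P=\{(x,f,w,e):\ (x,f)\in\Gamma,\ w\ge0,\ |w_i-f_i|\le e\le1\text{ for all }i\}.
$$

Choose $\gamma\in(0,1]$ such that each vertex of $P$ has either $e=0$ or $e\ge\gamma$, and choose $L>\operatorname{diam}(\Gamma)/\gamma$.

Given $x,f,w$ as in the statement, put $e=\|w-f\|$ and write $z=(x,f,w,e)\in P$ as a convex combination of vertices. Let $\theta$ be the total weight of the vertices with positive last coordinate. Then $\theta\le e/\gamma<1$. Grouping the two kinds of vertices gives

$$
z=(1-\theta)z'+\theta z'',\qquad z'=(x',f',w',0)\in P,\quad z''=(x'',f'',w'',e'')\in P,
$$

where we take $z''=z$ if $\theta=0$. The last coordinate of $z'$ is zero, so $w'=f'$. Since $x',w',x'',w''$ are nonnegative,

$$
0\le(1-\theta)^2\langle x',w'\rangle\le\langle x,w\rangle=0.
$$

Thus $(x',f')\in\Gamma\cap\mathcal K$. Finally, $\|x-x'\|=\theta\|x''-x'\|\le Le$. $\square$

We can now prove the main theorem. Case (R) is Theorem 29 of [1], and case (C) is Theorem 30 of [1]. The monotonicity of $c$ is a standing assumption for both results there. The replacement of $y$ by $y^0$ in the proof is retained from [1], which follows [2].

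**Theorem 10.** *Let $c$ be nondecreasing, and let $q^0\in\mathbb R^n$, $\Phi^0\in\mathcal P_c$ and $\Psi^0\in\mathcal P_0$. Assume either*

*(R) $\operatorname{SOL}(0,\Phi^0,0)=\{0\}$, or*

*(C) $\Phi^0$ and $\Psi^0$ are copositive and $W(q^0,\Phi^0)=\{0\}$.*

*Then there are $\eta,\mu>0$ and a neighborhood $U$ of $(q^0,\Phi^0)$ in $\mathbb R^n\times\mathcal P_c$ such that, for all $(q,\Phi)\in U$, with $\Phi$ copositive in case (C):*

*(a) $\|x\|_d\le\eta$ for every $x\in\operatorname{SOL}(q,\Phi,\Psi^0)$;*

*(b) $\operatorname{SOL}(q,\Phi,\Psi^0)\subseteq\operatorname{SOL}(q^0,\Phi^0,\Psi^0)+\mu\bigl(\|q-q^0\|+\rho(\Phi,\Phi^0)\bigr)\mathbb B$;*

*(c) in case (C), $\operatorname{SOL}(q,\Phi,\Psi^0)\ne\emptyset$.*

**Proof.** Take $\varepsilon,\eta$ from Proposition 5. Let $\Gamma$ be the graph of $\Phi^0+\Psi^0+q^0$ over $\{x\ge0:\|x\|_d\le\eta\}$. By Lemma 3 it is a finite union of polytopes, so Lemma 9 provides $\gamma$ and $L$. Put

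$$
\kappa=1+c(\eta),\qquad\mu=\kappa L,\qquad U=\bigl\{(q,\Phi):\delta(q,\Phi)<\min\{\varepsilon,\gamma/\kappa\}\bigr\}.
$$

Parts (a) and (c) are Propositions 5 and 6.

(b): Let $(x,w)\in\mathcal K$ with $w=y+r+q$, $y\in\Phi(x)$ and $r\in\Psi^0(x)$. By (a), homogeneity and the monotonicity of $c$, there is $y^0\in\Phi^0(x)$ with $\|y-y^0\|\le c(\eta)\rho(\Phi,\Phi^0)$. (If $x=0$, then $y=y^0=0$.) For $f=y^0+r+q^0$ we have

$$
(x,f)\in\Gamma,\qquad\|w-f\|\le\kappa\,\delta(q,\Phi)<\gamma.
$$

Lemma 9 gives $(x',f')\in\Gamma\cap\mathcal K$ with $\|x-x'\|\le\mu\,\delta(q,\Phi)$. By the definition of $\Gamma$, we have $x'\in\operatorname{SOL}(q^0,\Phi^0,\Psi^0)$. $\square$

**Remark 11.** (a) In case (R) the unperturbed problem may have no solution. The proof covers this situation, and part (b) then shows that the nearby problems have none either.

(b) Polyhedrality of the perturbed mapping $\Phi$ is not used in parts (a) and (b). In part (c) it is used only to ensure that the graph of $\Phi$ over the polytope $D$ is compact.
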